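# Worst-Case Structure Identification of NDS under Asynchronous, Non-Uniform and Slow Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the worst-case cost of irregular sampling when the interconnections of a stable Networked Dynamic System (NDS) are identified from steady-state data. Inputs are bounded, time stamps are exact, and each sampling interval may lie anywhere in $[h,h+\Delta]$, where $1+\Delta=O(h)$. The separation between two models that the best experiment can guarantee is a sum of two explicit terms, and one experiment attains it for all pairs of models. For an identifiable NDS with a compact convex parameter set, $M$ samples then give a mean-square error $O((1+\Delta)^{2\gamma}/M)$, with an integer $\gamma$ that no input or estimator can lower. For a nearly uniform chain of an odd number $n$ of carts with unknown links, $\gamma=0$ if the two end sensors are read together and $\gamma=n$ if they are not. For a class of two-output model pairs, the exact exponential rate at which timing skew destroys the benefit of synchronization is also found.

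**Index Terms.** Structure identification, Irregular sampling, Experiment design, Minimax estimation, Networked dynamic system

## I. Introduction

### A. Motivation and Practical Significance

The sensors of a Networked Dynamic System (NDS) seldom report on a common grid. Ma and Zhou [1] give an identification algorithm that accepts three departures from this ideal at once:

- **Asynchronous sampling:** different sensors are read at different instants.
- **Non-uniform sampling:** the intervals between readings vary.
- **Slow sampling:** the intervals are long compared with the dynamics.

Their guarantees hold when a regressor built from the sampling instants is persistently exciting. An experimenter, however, chooses the input before the instants are known, and usually knows only bounds on the intervals. What accuracy can be promised for *every* schedule within those bounds, and which irregularity is responsible for the loss?

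We show that the loss comes from their combination. It stays bounded if sampling is uniform, or fast, or simultaneous on suitable pairs of signals. Otherwise it can grow as a power of the sampling interval, with an exponent proportional to the size of the network.

### B. Literature Review and Existing Gaps

For slow and non-uniform sampling, Huang et al. [3] prove consistency of an invariant-subspace method using the statistics of the sampled data. Zhou [2] treats structured descriptor systems through tangential interpolation, and [1] adds asynchronous subsystems. González et al. [4] obtain finite-sample results for slow uniform sampling when the aliased input frequencies do not overlap. Each of these results requires a condition that links the input to the schedule.

For arbitrary schedules, Wang et al. [5] show that observability survives above a critical sampling density. Mu et al. [6] give a density condition for identifiability of single-input single-output systems. Absil et al. [7] characterize observability from arbitrary instants through the reality of the eigenvalues. In other directions, Park and Sahai [8] show that random dithering removes periodic obstructions, and Baranowski [9] studies minimax state reconstruction at singular schedules.

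To our knowledge, the best identification accuracy over all inputs, against the worst schedule, has not been determined. Neither has its dependence on which sensors are read together.

Three classical ideas are used below. The first is that signals without low frequencies must change sign often, as in the Sturm–Hurwitz theorem (see [10]). The second is the dimension count for generic experiments, as in Sontag [11]. The third is the reduction of estimation to two-point testing [12].

### C. Main Contributions

We consider a stable NDS with a compact convex parameter set, bounded inputs, and sampling intervals in $[h,h+\Delta]$ with $1+\Delta=O(h)$.

- **Worst-case separation of models.** Theorem 1 gives matching upper and lower bounds for every grouping of the sensors. One experiment attains them for all pairs of models. Theorem 2 converts them into sample-complexity bounds.
- **The exact exponent of the loss.** For an identifiable NDS, Theorem 3 shows that the loss is $(1+\Delta)^{2\gamma}$, where $\gamma$ is an order of vanishing at $s=0$. Theorem 5 evaluates it for chains of carts.
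- **The required quality of synchronization.** Theorem 4 treats a given pair of two-output models whose difference has normal rank one and vanishes at $s=0$. If the ratio of its rows has no zero or pole in $[0,\infty)$, the largest real zero or pole determines the effect of skew.

### D. Paper Organization

Section II formulates the problem, and Section III constructs the experiment. Section IV states the general results, Section V applies them to a chain of carts, and Section VI concludes. The longer proofs are in the Appendix.

We write $j=\sqrt{-1}$, $\partial=d/dt$, $\star^*$ for the conjugate transpose, and $\mathbf e_i$ for a coordinate vector. The order of the zero of a rational matrix $G$ at $s=0$ is $\operatorname{ord}G$, the minimum over its entries. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. They may depend on the model set, the sensor groups, the number $\kappa$ below, and the multisines drawn in Section III. They never depend on $h$, $\Delta$, the schedule, the sample size or the noise level.

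## II. Problem Formulation and Preliminaries

### A. Model of the NDS

As in [1], known descriptor subsystems are connected by $v=\Phi(\theta)z$, where $\Phi$ is affine in $\theta\in\Theta\subset\mathbb R^{m_\theta}$. The network has $m_u$ inputs, $m_y$ outputs and transfer matrix

$$
H_\theta(s)=C_\theta(s\bar E-A_\theta)^{-1}\bar B+D_{yu}=\frac{P_\theta(s)}{d_\theta(s)},\qquad d_\theta(s)=\det(s\bar E-A_\theta).
$$

Since $A_\theta$ and $C_\theta$ are affine in $\theta$, the coefficients of $P_\theta$ and $d_\theta$ are polynomial in $\theta$.

**Assumption 1.** The set $\Theta$ is compact and convex, with nonempty interior. The polynomials $d_\theta$, $\theta\in\Theta$, are Hurwitz and have a common degree.

Every difference $H_\theta-H_{\theta'}$ has a denominator in the compact set $\mathcal D=\{d_\theta d_{\theta'}\}$, of degree $\nu_d$. Let $\nu\ge\nu_d$ be the smallest integer bounding the degrees of the corresponding numerators. All differences belong to

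$$
\mathcal G=\Big\{G=P/d:\ P(s)=\sum_{l=0}^{\nu}P_ls^l,\ P_l\in\mathbb R^{m_y\times m_u},\ d\in\mathcal D\Big\}.
$$

Continuity and compactness in $\mathcal G$ refer to the coefficients of $(P,d)$.

### B. Model of Inputs and Sampling

An input is *admissible* if it is smooth on $\mathbb R$ and $\|u^{(i)}(t)\|\le1$ for $0\le i\le\nu-\nu_d$. For proper systems this is only an amplitude bound. The response is $Gu=P(\partial)w$, where $w$ is the bounded solution of $d(\partial)w=u$. For a multisine, this is the steady-state response used in [1].

The outputs are partitioned into *groups* $y_1,\dots,y_K$, and the channels of one group are read simultaneously. In [1], a group is the output of one subsystem. Synchronous sampling means $K=1$, and fully asynchronous sampling means that every group is scalar. The rows of $G$ in group $k$ form $G_k$.

An *experiment* $\mathcal E$ consists of finitely many runs. Run $\rho$ applies an admissible input $u_\rho$ and collects $N_\rho$ samples from each group. Put $M=\sum_\rho N_\rho$. A *schedule* $\mathcal T$ is any choice of sampling instants with

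$$
h\le t^{[k]}_{\rho,i+1}-t^{[k]}_{\rho,i}\le h+\Delta. \tag{1}
$$

The estimator knows the instants exactly, but the designer of the inputs knows only $h$ and $\Delta$.

**Assumption 2.** $L:=1+\Delta\le\kappa h$ for a fixed $\kappa$.

Thus $L$ can be large only when sampling is both slow and non-uniform.

**Assumption 3.** The schedule is deterministic. The stacked additive measurement noise has zero mean and covariance at most $\sigma^2I$. In lower bounds on estimation error, it is Gaussian with covariance $\sigma^2I$.

### C. Problem Formulation

For $G\in\mathcal G$, define

$$
\|G\|_{\mathcal E,\mathcal T}^2=\frac1M\sum_{\rho,k,i}\big\|(G_ku_\rho)(t^{[k]}_{\rho,i})\big\|^2 .
$$

For $G=H_\theta-H_{\theta'}$, this is the mean-square separation of the two noise-free data sets.

**Worst-Case Identification Problem:** Determine $\sup_{\mathcal E}\inf_{\mathcal T}\|G\|_{\mathcal E,\mathcal T}$, and the accuracy in $\theta$ that can be guaranteed for all schedules.

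**Definition 1 (Transverse and Low-Frequency Gains).** Let

$$
W_k(G)=\int_{-1}^{1}G_k(j\omega)G_k(j\omega)^*\,d\omega ,
$$

which is real and positive semidefinite. Let $\lambda_2(W_k)$ be its second largest eigenvalue, taken as zero for a scalar group. Set

$$
e(G)=\max_k\sqrt{\lambda_2(W_k)},\qquad \ell_L(G)=\max_{|\omega|\le1/L}\|G(j\omega)\|,\qquad D_L(G)=e(G)+\ell_L(G).
$$

We call $G$ *polarized* if $e(G)=0$.

Equivalently, $G$ is polarized if, within each group, its rows are real multiples of one row. The response of each group then stays on a fixed line and must pass through zero to change sign. A response that is free to move in a plane can go around zero.

## III. Two-Stage Identification Experiment

The experiment $\mathcal E^\star$ has one stage for each term of $D_L$. All its runs have the same length $N\ge2$.

### Stage 1: Multisines Whose Responses Avoid Zero

Let $\mathcal U$ be the real vector space of periodic signals

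$$
u(t)=\sum_{l=1}^{\nu+1}\operatorname{Re}\{\pi_le^{jlt/(\nu+1)}\},\qquad \pi_l\in\mathbb C^{m_u}.
$$

Draw $R_1=(2m_u+1)(\nu+1)+1$ of them independently, from any density on the set $\sum_l\|\pi_l\|\le1$. Use one in each run.

**Lemma 1.** With probability one, there is $c>0$ such that for all $G\in\mathcal G$ and all $k$,

$$
\max_{\rho\le R_1}\ \min_{t\in\mathbb R}\|(G_ku_\rho)(t)\|\ge c\sqrt{\lambda_2(W_k(G))}.
$$

*Proof:* See Appendix A. ∎

We fix such a draw from now on.

### Stage 2: Sinusoids Matched to the Timing Uncertainty

Put $\eta=h/L$ and $\Lambda=2\pi(\nu+1)$. For $l=0,\dots,\nu$, choose $x_l$ as follows.

- If $\eta\ge\Lambda$, take $x_l\in\big[\frac{2l+1}{2\nu+2},\frac{2l+2}{2\nu+2}\big]$ with $\cos(\eta x_l)=0$. This is possible because the interval has length at least $\pi/\eta$.
- If $\eta<\Lambda$, take $x_l=\frac{l+1}{(\nu+1)(\Lambda+1)}$.

Let $\omega_l=x_l/L$. Perform one run with input $\mathbf e_a\cos\omega_lt$ for every $l$ and every $a=1,\dots,m_u$.

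Finally, let $\hat\theta$ be a measurable global minimizer over $\Theta$ of the sum of squared output errors from both stages.

**Remark 1.** Every run can be produced by an input generator of the form used in [1]. In Stage 1, however, a schedule may hit the same phase of the input every time, so that the tangential interpolations cannot be estimated by the regression of [1]. Lemma 1 applies to such schedules as well.

## IV. Theoretical Analysis

Assumptions 1–3 hold throughout this section.

### A. Worst-Case Separation and Sample Complexity

**Theorem 1 (Worst-Case Separation).**

(a) For every experiment $\mathcal E$ and every $G\in\mathcal G$, some schedule gives $\|G\|_{\mathcal E,\mathcal T}\le CD_L(G)$.

(b) For every schedule and every $G\in\mathcal G$, $\|G\|_{\mathcal E^\star,\mathcal T}\ge cD_L(G)$.

In particular,

$$
\sup_{\mathcal E}\inf_{\mathcal T}\|G\|_{\mathcal E,\mathcal T}\asymp e(G)+\max_{|\omega|\le1/(1+\Delta)}\|G(j\omega)\|. \tag{2}
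$$

*Proof:* See Appendix B. ∎

For $0<\varepsilon\le\operatorname{diam}\Theta$, let

$$
\varrho_L(\varepsilon)=\min\{D_L(H_\theta-H_{\theta'}):\ \theta,\theta'\in\Theta,\ \|\theta-\theta'\|\ge\varepsilon\}.
$$

**Theorem 2 (Sample Complexity).** Let $0<2\varepsilon\le\operatorname{diam}\Theta$.

(a) With $\mathcal E^\star$, for every schedule and every $\theta$,

$$
\Pr\{\|\hat\theta-\theta\|\ge\varepsilon\}\le\frac{C\sigma^2}{M\varrho_L(\varepsilon)^2}.
$$

(b) Every experiment has a schedule on which every estimator $\tilde\theta$ satisfies

$$
\sup_\theta\Pr\{\|\tilde\theta-\theta\|\ge\varepsilon\}\ge\tfrac14\exp\big(-CM\varrho_L(2\varepsilon)^2/\sigma^2\big).
$$

*Proof:* See Appendix C. ∎

At a fixed failure probability below $1/4$, the required sample size is therefore of order $1+\sigma^2/\varrho_L(\varepsilon)^2$, up to a factor of two in $\varepsilon$.

### B. The Exponent of the Loss

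Let $\mathcal K$ be the set of difference quotients

$$
\frac{H_{\theta+\tau\zeta}-H_\theta}{\tau},\qquad \|\zeta\|=1,\quad \tau\ge0,\quad \theta,\ \theta+\tau\zeta\in\Theta, \tag{3}
$$

read as directional derivatives when $\tau=0$. Their numerators and denominators are polynomial in $(\theta,\zeta,\tau)$, so $\mathcal K$ is a compact subset of $\mathcal G$.

We call the NDS *identifiable* if $0\notin\mathcal K$. This means that $\theta\mapsto H_\theta$ and its derivative are injective.

**Definition 2 (Sampling Exponent).** For an identifiable NDS,

$$
\gamma=\max\{\operatorname{ord}G:\ G\in\mathcal K\text{ is polarized}\},
$$

with $\gamma=0$ if no element of $\mathcal K$ is polarized.

Let $\mathcal R(M)$ be the infimum over experiments of size $M$, of the supremum over schedules, of the minimax mean-square error in $\theta$.

To cover imperfect synchronization, we say that a group has *skew* $\delta$ if each of its channels may be read at its own known instant in $[t-\delta,t]$. The nominal instants $t$ still satisfy (1).

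**Theorem 3 (Optimal Exponent).** Let the NDS be identifiable.

(a) With $\mathcal E^\star$, for every schedule and every $\theta$,

$$
\mathbb E\|\hat\theta-\theta\|^2\le C\sigma^2L^{2\gamma}/M. \tag{4}
$$

(b) If $\gamma=0$, or if $\gamma$ is attained by a derivative, then $\mathcal R(M)\ge c\sigma^2L^{2\gamma}/M$ for all $M$ above a threshold depending on $L$ and $\sigma$. Otherwise, this inequality holds at $M=\lceil\sigma^2L^{2\gamma}\rceil$ whenever $\sigma L^\gamma\ge1$. In either case, no experiment or estimator gives (4) with a smaller exponent.

(c) There is $\delta_0>0$, independent of $h$ and $\Delta$, such that (4) also holds when the groups have skew at most $\delta_0$.

*Proof:* See Appendix C. ∎

**Corollary 1.** Let the NDS be identifiable.

1. If sampling is uniform ($\Delta=0$) or fast ($h\le1$), the bound (4) is $C\sigma^2/M$.
2. If sampling is fully asynchronous, then $\gamma\ge\lfloor(m_\theta-1)/(m_um_y)\rfloor$.
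3. Suppose that each scalar output is read together with its image under a known, nonconstant, stable and proper filter $f(s)$. Then $\gamma=0$, with no synchronization between different sensors.

*Proof:* In the first case $L$ is bounded. In the second, every $G$ is polarized, and $\operatorname{ord}G\ge r$ imposes $rm_um_y$ linear conditions on the direction $\zeta$ of a derivative. In the third, the rows $G_k$ and $fG_k$ are linearly dependent over $\mathbb R$ only if $G_k=0$. ∎

### C. Large Skew

Theorem 3(c) leaves open how quickly the benefit of synchronization fades as the skew grows. We now fix one model difference and allow the constants to depend on it.

**Theorem 4 (Effect of Skew).** Let $G=\operatorname{col}\{G_1,G_2\}$ be stable and proper, with two nonzero rows and $r=\operatorname{ord}G\ge1$. Suppose that $bG_1=aG_2$ for coprime real polynomials $a,b$ with no zero in $[0,\infty)$. Let $-\alpha_*$ be the largest real zero of $ab$, with $\alpha_*=\infty$ if there is none. Let the two channels form one group with skew $\delta\ge1$, let $\Delta\ge1$, and consider smooth inputs with $\|u(t)\|\le1$.

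(a) For each $0<\alpha<\alpha_*$, every input has a schedule on which all samples of $Gu$ have magnitude at most

$$
C_\alpha\big(e^{-\alpha\delta}+\Delta^{-r}\big).
$$

If $\alpha_*=\infty$, the exponential term can be omitted once $\delta$ exceeds a constant.

(b) If $\alpha_*<\infty$, there is $\beta>0$ such that, for each $\delta$, some periodic input satisfies

$$
\max\{|(G_1u)(t_1)|,|(G_2u)(t_2)|\}\ge c\,\delta^{-\beta}e^{-\alpha_*\delta}\quad\text{whenever }|t_1-t_2|\le\delta .
$$

*Proof:* See Appendix D. ∎

For finite $\alpha_*$ and $\Delta^r\ge e^{\alpha_*\delta}$, the best guaranteed separation is thus $e^{-(\alpha_*+o(1))\delta}$ as $\delta\to\infty$. By (a) and (2), a skew of order $\log\Delta$ is already as harmful as having no synchronization.

**Remark 2.** The unfavourable schedules depend on the input. The lower bounds limit what can be promised from (1) alone, and they do not say that an independently randomized schedule is bad.

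## V. Application to a Spring-Mass-Damper Chain

### A. Setup

We treat analytically a chain of the type simulated in [1]. It has $n\ge3$ carts with known masses $m_i>0$. Link $i$ joins carts $i$ and $i+1$ and has dynamic stiffness $z_i(s)=k_i+\mu_is$, with $k_i,\mu_i>0$. Links $0$ and $n$ are known and tie the end carts to walls.

Forces are applied, and positions measured, at the two end carts. With $\mathbf e_0=\mathbf e_{n+1}=0$, $f_i=\mathbf e_i-\mathbf e_{i+1}$ and $B=[\mathbf e_1\ \mathbf e_n]$,

$$
H_\theta=B^TZ^{-1}B,\qquad Z=s^2\operatorname{diag}\{m_i\}+\sum_{i=0}^nz_if_if_i^T .
$$

Assumption 1 holds for every compact convex set of positive parameters with nonempty interior.

### B. Results and Analysis

**Theorem 5 (Chain of Carts).**

(a) Let $n$ be odd, and let all $k_i,\mu_i$ with $1\le i\le n-1$ be unknown. The chain is identifiable.

- If the two sensors are read together, then $\gamma=0$.
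- If they are read asynchronously, then $\gamma\ge\lfloor(2n-3)/3\rfloor$.
- In the asynchronous case, $\gamma=n$ if the masses are equal and $\Theta$ is a sufficiently small neighbourhood of a point where all $n+1$ links are identical. This value is attained by a derivative.

(b) Let $n$ be arbitrary, and let only link $p$ be unknown, with $1\le p\le n-1$. Suppose that $\min_{i\ne p}k_i/\mu_i$ is attained by exactly one link, which is not a wall link. The chain is identifiable, with $\gamma=0$ for synchronous sensors and $\gamma=1$ for asynchronous sensors. For two models that differ only in $\mu_p$, Theorem 4 applies with

$$
r=1,\qquad \alpha_*=\min_{i\ne p}k_i/\mu_i .
$$

*Proof:* See Appendix E. ∎

For a nearly uniform chain with $n$ odd and $M$ large, the optimal worst-case mean-square error is therefore

$$
\mathcal R(M)\asymp\frac{\sigma^2}{M}\ \ \text{(synchronous)},\qquad \mathcal R(M)\asymp\frac{\sigma^2(1+\Delta)^{2n}}{M}\ \ \text{(asynchronous)}.
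$$

The sensors and the sample size are the same in both cases, and both have exact time stamps. The constants depend on the chain and may be very large when it is long.

**Remark 3.** The simulation in [1] uses a frequency of $0.32$ rad/s and intervals between $0.1$ s and $5$ s. Its phase increments lie in $[0.032,1.6]$, away from the multiples of $\pi$. Its input thus acts like a Stage 2 sinusoid, which is consistent with the convergence reported there.

## VI. Conclusions

For a stable NDS with bounded inputs, two kinds of information survive every schedule satisfying (1). One is the response below the frequency $1/(1+\Delta)$. The other is the part of a simultaneously measured response that is not confined to a line. One experiment recovers both, and no experiment can guarantee more than a constant multiple of their sum.

Two questions remain open. The estimator used here is a global least-squares minimizer, and we do not know whether a sequence of linear problems, as in [1], attains the same bounds. The input in Theorem 4(b) is designed for a given pair of models, and we have no single design that is optimal for all pairs under large skew.

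## Appendix

### A. Basic Estimates and Proof of Lemma 1

Put $\|P\|=\sum_l\|P_l\|$. For $G=P/d\in\mathcal G$, admissible $u$ and $L\ge1$,

$$
\sup_t\|(Gu)(t)\|\le C\|P\|,\qquad \int_{-1}^1\|G(j\omega)\|^2d\omega\asymp\|P\|^2,\qquad \ell_L(G)\asymp\sum_l\|P_l\|L^{-l}. \tag{5}
$$

For $l\le\nu$, the polynomial part of $s^l/d$ has degree at most $\nu-\nu_d$. The impulse response of its strictly proper part has $L^1$ norm bounded uniformly on $\mathcal D$. This gives the first estimate.

The other two follow from $|d(j\omega)|\asymp1$ on $[-1,1]$ and the equivalence of norms on polynomials of degree at most $\nu$, applied to $P(jx)$ and $P(jx/L)$. All three estimates also hold for real linear combinations of rows.

Let $\mathcal O$ be the open set of pairs $(P,d)$ in which $d$ is Hurwitz of degree $\nu_d$, and $P$ is a real $2\times m_u$ polynomial matrix of degree at most $\nu$ whose rows are linearly independent over $\mathbb R$. Then $\dim\mathcal O\le R_1-1$.

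For $F=P/d$ in $\mathcal O$ and any $t$, the map $u\mapsto(Fu)(t)$ sends $\mathcal U$ onto $\mathbb R^2$. Otherwise some real $q\ne0$ would annihilate its range. Then $q^TP$ would vanish at the $\nu+1$ points $jl/(\nu+1)$, and hence identically.

Consequently, the tuples $(F,t_1,\dots,t_{R_1},u_1,\dots,u_{R_1})$ with $(Fu_\rho)(t_\rho)=0$ for all $\rho$ form a smooth manifold of dimension

$$
\dim\mathcal O+R_1+R_1(\dim\mathcal U-2)<R_1\dim\mathcal U .
$$

Its projection to $\mathcal U^{R_1}$ has measure zero. For inputs outside this projection, $\max_\rho\min_t\|(Fu_\rho)(t)\|$ is positive on $\mathcal O$. It is continuous in $F$, since the signals have a common period. It is therefore at least some $c>0$ on the compact subset where $d\in\mathcal D$ and $\int_{-1}^1FF^*d\omega=I_2$.

Now let $\lambda_1\ge\lambda_2>0$ be the two largest eigenvalues of $W_k(G)$, with real orthonormal eigenvectors $q_1,q_2$. The matrix

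$$
F=\operatorname{diag}\{\lambda_1,\lambda_2\}^{-1/2}[q_1\ q_2]^TG_k
$$

belongs to that subset, and $\|(G_ku)(t)\|\ge\sqrt{\lambda_2}\,\|(Fu)(t)\|$. The case $\lambda_2=0$ is trivial. ∎

### B. Proof of Theorem 1

*Part (a).* If $\Delta<1$, then (5) gives $\|(Gu)(t)\|\le C\ell_L(G)$ at all times. Assume therefore that $\Delta\ge1$.

Let $I$ be a closed interval of length $\Delta$. Take a smooth $\varphi_I\ge0$ supported in $I$, with integral one and $\|\varphi_I^{(l)}\|_1\le C\Delta^{-l}$. For a scalar signal $f=\sum_lp_lw^{(l)}$, the mean value theorem and integration by parts give

$$
\min_I|f|\le\Big|\int\varphi_If\Big|\le C\sup_t\|w(t)\|\sum_l\|p_l\|\Delta^{-l}. \tag{6}
$$

Fix a run and a group. Let $q_1,q_2,\dots$ be real orthonormal eigenvectors of $W_k$, ordered by decreasing eigenvalue. For $i\ge2$, (5) gives

$$
|q_i^T(G_ku)(t)|\le C\sqrt{\lambda_i}\le Ce(G)\quad\text{for all }t.
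$$

By (5) and (6), every interval of length $\Delta$ contains an instant with $|q_1^T(G_ku)(t)|\le C\ell_L(G)$. Start at such an instant. After a sample at time $t$, choose the next one to be such an instant in $[t+h,t+h+\Delta]$. All samples then have norm at most $CD_L(G)$. Do this separately for each run and group.

*Part (b).* The number of runs is a constant, so each contains a fixed fraction of the samples. Lemma 1 gives $\|G\|_{\mathcal E^\star,\mathcal T}\ge ce(G)$.

In a Stage 2 run, each phase increment lies in $[\eta x_l,(\eta+1)x_l]$. If $\eta\ge\Lambda$, its cosine has magnitude at most $\sin1$. If $\eta<\Lambda$, the increment lies in $[c,1]$, because $\eta\ge1/\kappa$. In both cases the magnitude of the cosine is at most $1-c$.

For any complex vector $z$ and real phases $\psi,\psi'$,

$$
\|\operatorname{Re}\{ze^{j\psi}\}\|^2+\|\operatorname{Re}\{ze^{j\psi'}\}\|^2\ge(1-|\cos(\psi-\psi')|)\|z\|^2 .
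$$

This holds componentwise, since the Gram matrix of two planar unit vectors at angle $\psi-\psi'$ has eigenvalues $1\pm\cos(\psi-\psi')$. Pairing consecutive samples yields

$$
\|G\|_{\mathcal E^\star,\mathcal T}\ge c\max_{l,a}\|G(j\omega_l)\mathbf e_a\| .
$$

The $\nu+1$ nodes $x_l$ lie in $(0,1]$ and are separated by a constant. Lagrange interpolation of $P(jx/L)$ shows that the last maximum is at least $c\ell_L(G)$. Combining the two stages proves (b). ∎

### C. Proofs of Theorems 2 and 3

*Theorem 2.* Let $Y(\theta)$ be the noise-free data vector of $\mathcal E^\star$, and let $\mathbf n$ be the noise. In each run and channel, $Y(\theta)$ samples a multisine with at most $\nu+1$ known frequencies. Hence all $Y(\theta)$ lie in a subspace of dimension at most $C$. Let $\mathsf P$ be the orthogonal projection onto it. Optimality of $\hat\theta$ gives

$$
\|Y(\hat\theta)-Y(\theta)\|^2\le2\mathbf n^T(Y(\hat\theta)-Y(\theta))\le2\|\mathsf P\mathbf n\|\,\|Y(\hat\theta)-Y(\theta)\| .
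$$

Since $\mathbb E\|\mathsf P\mathbf n\|^2\le C\sigma^2$,

$$
\mathbb E\|H_{\hat\theta}-H_\theta\|^2_{\mathcal E^\star,\mathcal T}\le C\sigma^2/M. \tag{7}
$$

Theorem 1(b) and Markov's inequality prove part (a).

For part (b), we use the following fact [12, Theorem 2.2]. Any test between two distributions with Kullback–Leibler divergence $J$ errs with probability at least $e^{-J}/4$ under one of them.

Given $\theta\ne\theta'$ and an experiment, take the schedule of Theorem 1(a) for $G=H_\theta-H_{\theta'}$. Then $J=M\|G\|_{\mathcal E,\mathcal T}^2/(2\sigma^2)$. Under one of the two parameters, every estimator therefore has error at least $\|\theta-\theta'\|/2$ with probability at least

$$
\tfrac14\exp\big(-CMD_L(G)^2/\sigma^2\big). \tag{8}
$$

Apply this to a pair attaining $\varrho_L(2\varepsilon)$. ∎

*Theorem 3.* Since $d(0)\ne0$, $\operatorname{ord}G$ is the first index with $P_l\ne0$. By the definition of $\gamma$, continuity and compactness, there is $c_0>0$ with

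$$
e(G)+\sum_{l\le\gamma}\|P_l\|\ge c_0\qquad\text{for all }G\in\mathcal K. \tag{9}
$$

Together with (5) and Theorem 1(b), this gives $\|G\|_{\mathcal E^\star,\mathcal T}\ge cL^{-\gamma}$ on $\mathcal K$. Part (a) follows from (7).

For (b), suppose that a quotient (3) with $\tau>0$ satisfies $D_L\le CL^{-\gamma}$. Then (8) gives

$$
\mathcal R(M)\ge\frac{\tau^2}{16}\exp\big(-CM\tau^2L^{-2\gamma}/\sigma^2\big).
$$

By (5), the required bound on $D_L$ holds for an element attaining $\gamma$. If $\gamma=0$, it holds for every element of $\mathcal K$.

If the element is a derivative, continuity preserves the bound, with twice the constant, at a nearby interior point of $\Theta$ and for all small $\tau$. Take $\tau=\sigma L^\gamma/\sqrt M$ with $M$ large. Otherwise $\tau$ is a fixed positive number, and we take $M=\lceil\sigma^2L^{2\gamma}\rceil$.

For (c), let $G\in\mathcal K$. A skew $\delta$ changes each Stage 1 sample by at most $C\delta$. It changes each Stage 2 sample by at most $\delta\|G_k(j\omega_l)\mathbf e_a\|$. By (9), either $e(G)\ge c_0/2$ or $\ell_L(G)\ge cL^{-\gamma}$. For $\delta$ below a constant, the corresponding estimate in Appendix B survives with a smaller constant. The proof of (7) is unchanged. ∎

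### D. Proof of Theorem 4

After changing the signs of the outputs, assume that $a(0),b(0)>0$. For a polynomial $p$, repeated differentiation gives

$$
p(\partial)e^{S}=\big(p(S')+E_p\big)e^S. \tag{10}
$$

Here $E_p$ is a fixed linear combination of products $S^{(l_1)}\cdots S^{(l_q)}$ with $\sum_il_i\le\deg p$ and some $l_i\ge2$. In particular, $E_p=O(1/T)$ if $S'(t)=\chi(t/T)$ for a smooth $\chi$ that is constant near each of $\pm\infty$.

*Part (a).* We find positive weights under which the two outputs have the same local average.

Choose $\alpha<\alpha_1<\alpha_*$ and $\alpha_2>0$ with $1/\alpha_1+1/\alpha_2=1/\alpha$. Let $\chi$ decrease from $\alpha_2$ to $-\alpha_1$, and put $\varphi=e^S$. Both $a$ and $b$ are positive on $[-\alpha_1,\alpha_2]$. For a large fixed $T$, (10) shows that

$$
\psi_1=b(\partial)\varphi>0,\qquad \psi_2=a(\partial)\varphi>0 .
$$

These functions decay as $e^{-\alpha_1t}$ at $+\infty$ and as $e^{\alpha_2t}$ at $-\infty$. The interval $I_\delta=[-\alpha\delta/\alpha_2,\ \alpha\delta/\alpha_1]$ has length $\delta$. Each $\psi_i$ has integral at least $c$ on it, and at most $Ce^{-\alpha\delta}$ outside it.

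The outputs $y_i=G_iu$ are uniformly bounded and satisfy $b(\partial)y_1=a(\partial)y_2$. Convolving this identity of tempered distributions with $\varphi$ gives

$$
\psi_1*y_1=\psi_2*y_2=:\bar y .
$$

Since $s^{-r}G_1$ is stable and proper, $\bar y$ is the $r$-th derivative of a uniformly bounded function. By (6), every interval of length $\Delta$ contains a point $t$ with $|\bar y(t)|\le C\Delta^{-r}$. The mean value theorem then gives $t_1,t_2\in t-I_\delta$ with

$$
|y_i(t_i)|\le C(\Delta^{-r}+e^{-\alpha\delta}).
$$

Use the right endpoint of $t-I_\delta$ as the nominal instant, and build the schedule as in Appendix B.

If $\alpha_*=\infty$, take instead $S(t)=-T/(1-t^2/T^2)$ for $|t|<T$, and set $\varphi=0$ elsewhere. Then $|S^{(l)}|\le C_lT^{1-l}(1+|S'|)^l$. For $p=a,b$, we also have $p(x)\ge c(1+|x|)^{\deg p}$ on $\mathbb R$. For large $T$, (10) makes both $\psi_i$ positive on $(-T,T)$ and zero elsewhere. If $\delta\ge2T$, the preceding argument with $[-T,T]$ in place of $I_\delta$ has no tail term.

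*Part (b).* We first construct suitable outputs and then an input that produces them.

Exchanging the channels if necessary, assume that $a(-\alpha_*)=0$. By coprimality, $b>0$ on $[-\alpha_*,0]$. Let $\chi$ decrease from $0$ on $(-\infty,-1]$ to $-\alpha_*$ on $[0,\infty)$, and put

$$
\varphi(t)=\exp\int_0^t\chi(x/T)\,dx .
$$

Fix $T$ so large that $b(\partial)\varphi\ge c_1\varphi$, where $0<c_1\le b(0)$. The function $\varphi$ is nonincreasing. It equals a constant $A\ge1$ for $t\le-T$, and $e^{-\alpha_*t}$ for $t\ge0$.

Set $\epsilon=c_1e^{-\alpha_*\delta}/(2b(0))\le1/2$ and $w=\varphi-\epsilon$. Then

$$
b(\partial)w\ge\epsilon b(0)\ \ (t\le\delta),\qquad a(\partial)w\le-\tfrac12\epsilon a(0)\ \ (t\ge0). \tag{11}
$$

In fact $a(\partial)w=-\epsilon a(0)$ for $t\ge0$, which leaves room for two modifications.

1. Cut $\varphi$ smoothly to zero on $[\delta+C_1,\delta+C_1+1]$. The change in $a(\partial)w$ is $O(e^{-\alpha_*C_1}\epsilon)$, so (11) persists for a large constant $C_1$.
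2. Continue with $w=-\epsilon e^S$, where $S$ is a rescaled smooth step rising from $0$ to $\log((A-\epsilon)/\epsilon)=O(\delta)$ over a time $C_2\delta$. Its derivatives are $O(1/C_2)$, so (10) preserves (11) for a large constant $C_2$.

Now $w=A-\epsilon$ for $t\le-T$, and $w=-(A-\epsilon)$ for $t\ge C\delta$. Its derivatives of each order are bounded independently of $\delta$.

Take $T_1\in[C_3\delta,2C_3\delta]$ with $C_3$ large. Extend $w$ from $[-T,T_1-T]$ by $w(t+T_1)=-w(t)$. The extension is smooth, and

$$
|a(\partial)w|\ge c\epsilon\ \text{ on }[0,T_1-T]+T_1\mathbb Z,\qquad |b(\partial)w|\ge c\epsilon\ \text{ on }[-T-\delta,\delta]+T_1\mathbb Z .
$$

Every interval of length $\delta$ lies in one of these two sets.

It remains to generate these outputs. Write $G_1=ag$ and $G_2=bg$. By coprimality, the rational row $g$ has no imaginary-axis pole. Let $g_0$ be a nonzero entry of $g$.

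Choose $T_1$ so that $\operatorname{dist}(\omega T_1/\pi,\mathbb Z)\ge c_2$ for every zero $j\omega\ne0$ of $g_0$. This is possible for a small constant $c_2$, because each zero excludes a fraction $O(c_2)$ of the allowed interval. For odd $l$, the points $s_l=j\pi l/T_1$ are then at distance at least $c/T_1$ from all zeros of $g_0$. Hence, for a fixed integer $q$,

$$
|g_0(s_l)|^{-1}\le C(T_1|l|)^q .
$$

The Fourier series of $w$ is $\sum_{l\text{ odd}}w_le^{s_lt}$, with $|w_l|\le C(T_1/|l|)^{q+2}$. Therefore

$$
u_0(t)=\sum_{l\text{ odd}}\frac{w_l}{g_0(s_l)}e^{s_lt}
$$

is real, smooth and bounded by $CT_1^{2q+2}$. Applied to the input channel of $g_0$, it produces $a(\partial)w$ and $b(\partial)w$. Normalizing its amplitude proves (b) with $\beta=2q+2$. ∎

### E. Proof of Theorem 5

Let $g_i=B^TZ^{-1}f_i$, and let $g_i'$ be the same vector at $\theta+\tau\zeta$. By the resolvent identity, every $G\in\mathcal K$ is a symmetric matrix of the form

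$$
G=\sum_{i=1}^{n-1}\beta_i(s)\,g_i\,g_i'^{\,T}, \tag{12}
$$

where the $\beta_i$ are real polynomials of degree at most one, not all zero.

*Part (a), synchronous sensors.* For $i\le l$, the cofactor formula for a tridiagonal matrix gives

$$
(Z^{-1})_{il}=\frac{\det Z_{[1,i-1]}\ z_i\cdots z_{l-1}\ \det Z_{[l+1,n]}}{\det Z},
$$

where the subscripts in brackets select principal submatrices. Its relative degree is $2+l-i$. The two entries of $g_i$ therefore have relative degrees $i+1$ and $n-i+1$.

Let $i$ and $l$ now be the first and last indices of nonzero terms in (12). The relative degrees of $G_{11}$ and $G_{22}$ are exactly

$$
2i+2-\deg\beta_i\qquad\text{and}\qquad 2(n-l)+2-\deg\beta_l ,
$$

because all other terms decay faster. In particular, both entries are nonzero, so the chain is identifiable. The relative degree of $G_{12}$ is at least $n+2-\max_q\deg\beta_q$.

Suppose that $G$ is polarized. Its rows are then nonzero real multiples of each other. By symmetry, all its entries have the same relative degree $\varpi$. Comparing the diagonal entries gives $\deg\beta_i=\deg\beta_l$ and $i+l=n$, so

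$$
\varpi=n+2-(l-i)-\deg\beta_i .
$$

As $n$ is odd, $l-i\ge1$. The off-diagonal bound $\varpi\ge n+1$ forces $l=i+1$ and $\deg\beta_i=\deg\beta_l=0$. Then $\varpi=n+1$, while the off-diagonal bound improves to $\varpi\ge n+2$. This contradiction proves $\gamma=0$.

*Part (a), asynchronous sensors.* Every $G$ is now polarized. For a symmetric $2\times2$ derivative, $\operatorname{ord}G\ge r$ imposes $3r$ linear conditions on $2n-2$ parameters. Hence $\gamma\ge\lfloor(2n-3)/3\rfloor$.

At the uniform chain, with mass $m$ and stiffness $z_0(s)$, define $x(s)$ near zero by $2\sinh(x/2)=s\sqrt{m/z_0(s)}$. This function is analytic and has a simple zero at $s=0$. Inverting the Toeplitz matrix $Z$ gives

$$
g_i=\frac{2\sinh(x/2)}{z_0\sinh((n+1)x)}\begin{bmatrix}\cosh((A-\xi_i)x)\\-\cosh((A+\xi_i)x)\end{bmatrix},\qquad A=\frac{n+1}2,\quad \xi_i=i-\frac n2 .
$$

Up to a constant invertible matrix and a common scalar factor that is nonzero at $s=0$, this is

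$$
\hat g_i=\operatorname{col}\{\cosh\xi_ix,\ \tanh(Ax)\sinh\xi_ix\}.
$$

For $b\in\mathbb R^{n-1}$, put $Q_b=2\sum_ib_i\hat g_i\hat g_i^T$. Its three distinct entries are

$$
\sum_ib_i(\cosh2\xi_ix+1),\qquad \tanh(Ax)\sum_ib_i\sinh2\xi_ix,\qquad \tanh^2(Ax)\sum_ib_i(\cosh2\xi_ix-1).
$$

For $b\ne0$, let $q\ge0$ be the first index with $\sum_ib_i\xi_i^q\ne0$. Taylor expansion gives $\operatorname{ord}Q_b=2\lceil q/2\rceil$. By the Vandermonde determinant, the largest possible $q$ is $n-2$. Since $n$ is odd, the largest order of $Q_b$ is $n-1$.

A derivative has the same order as $Q_b+sQ_{b'}$, where $b$ and $b'$ are its spring and damper components. When both terms are nonzero, their orders have different parities, so their leading coefficients cannot cancel. The largest order is therefore $n$, attained with $b=0$.

Thus, for every unit $\zeta$, some Taylor coefficient of order at most $n$ is nonzero. By continuity and compactness of the unit sphere, this remains true for all quotients (3) when $\Theta$ is small enough. Hence $\gamma=n$.

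*Part (b).* Removing link $p$ splits $Z$ into diagonal blocks $Z_-$ and $Z_+$. By the Sherman–Morrison formula, $g_p$ is a scalar multiple of

$$
\operatorname{col}\Big\{\frac{z_1\cdots z_{p-1}}{\det Z_-},\ -\frac{z_{p+1}\cdots z_{n-1}}{\det Z_+}\Big\}, \tag{13}
$$

and the scalar is finite and nonzero at $s=0$. Hence $G=\beta_pg_pg_p'^{\,T}$ is nonzero and has the order of $\beta_p$. This order is one if only the damper changes, and zero otherwise. The asynchronous exponent is therefore one.

Let $\alpha_*=\min_{i\ne p}k_i/\mu_i$. For real $s\ge-\alpha_*$, all $z_i(s)$ with $i\ne p$ are nonnegative. Both $Z_\pm(s)$ are then positive definite, by the mass term if $s\ne0$ and by the springs and walls if $s=0$.

The ratio of the entries of (13) is the ratio of the rows of $G$. It has no zero or pole in $(-\alpha_*,\infty)$, and it has a simple zero or pole at $-\alpha_*$. In particular, it is not constant, so the synchronous exponent is zero. When only the damper changes, the hypotheses of Theorem 4 hold with the stated $r$ and $\alpha_*$. ∎
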